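# Learning Mealy machines with many ordered timers in polynomial time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that Mealy machines with any number of timers can be learned in polynomial time from timed membership and equivalence queries, under two conditions. The machine must be *feasible*, meaning that its state determines which timers can expire next. Its timers must also be *ordered* by their values, which holds for instance if each timer has a fixed duration. The best previous bound is factorial in the number of timers. Our learner knows a bound on the timer values, its hypotheses may rename timers, and equivalence and counterexamples refer to race-free experiments. For one timer only the bound on the values is needed, and we reduce the number of timed membership queries from $O(kmn^2+mn\log m)$ to $O(kn^2+n\log m)$, for $n$ states, $k$ inputs and counterexamples of length $m$. If one-way functions exist, the ordering condition cannot be dropped, even when every timer has only two values.

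## 1. Introduction

A model learner runs experiments on a black-box system and infers a state machine from the results [2,3]. In many systems, network protocols in particular, the behavior depends on timeouts. One way to capture this is to learn timed automata [4–6], but then the learner has to infer guards and clock resets that it cannot observe.

Vaandrager, Ebrahimi and Bloem [1] proposed to work with timers, whose expiry is observable. They reduced the learning of Mealy machines with a single timer (MM1Ts) to the learning of ordinary Mealy machines. Given a bound on the timer values, their algorithm asks $O(kmn^2+mn\log m)$ timed membership queries. Here $n$ is the number of states, $k$ the number of inputs, and $m$ a bound on the length of counterexamples and queries. They left the case of several timers open.

Kogel et al. [7] allow several timers that are bound to locations. As noted in [9], their machines can be converted to MM1Ts.

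Bruyère et al. [8,9] study general Mealy machines with timers (MMTs). Their algorithm $L^{\#}_{\mathrm{MMT}}$ learns complete MMTs in which every run can be executed, a form that any complete MMT can be given by splitting states. It asks symbolic queries, which can be implemented if the machine is race-avoiding. Its time and query bounds are polynomial in the number of states and factorial in the number of timers [9, Theorem 1]. To compare two states, it considers the possible matchings between their timers.

In this paper, we avoid the search through matchings. Among the timers that can expire next, an older timer must have been started with a larger value. So if the timers are ordered by their values, a learner can refer to a timeout by an observable rank, and this rank has the same meaning at every visit to a state. Our results concern *feasible* MMTs, the race-free counterpart of the normal form of [9]. Let $r$ bound the number of timers that run simultaneously, and let $\Delta$ be a known bound on their values.

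1. Feasible MMTs with ordered timers are learnable in time polynomial in $n$, $k$, $r$, $m$ and $\log\Delta$, with at most $n$ equivalence queries (Theorem 3 and Corollary 1). The class contains all MM1Ts, and all feasible MMTs whose timers have fixed durations, equal durations included.
2. MM1Ts are learnable with $O(kn^2+n\log m)$ timed membership queries in the framework of [1] (Corollary 2). This is the bound achieved for untimed Mealy machines in [18].
3. Feasible MMTs with at most $d$ values per timer are learnable with the bounds of item 1, with $nd^r$ in place of $n$ (Corollary 1). If one-way functions exist, polynomial time is impossible already for $d=2$ (Theorem 4).

For more than one timer, equivalence means agreement on all race-free experiments, counterexamples are race-free, and hypotheses may rename timers on transitions.

We take symbolic words, enabled timers, wait queries, zones and timer renaming from [9]. Identifying the cause of a timeout from its timing goes back to [1,8,9]. The learner uses the discrimination trees of Kearns and Vazirani [10] and the binary search of Rivest and Schapire [11]. It discovers timers in much the way that memorable values are discovered in register automata [12]. The lower bound follows Angluin and Kharitonov [13] in making membership queries uninformative. It does so with secret wire labels, as in garbled circuits [14], and with tamper detection in the spirit of [15].

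## 2. Mealy machines with timers

**Definition 1.** A *Mealy machine with timers (MMT)* is a tuple $\mathcal M=(I,O,Q,q_0,\chi,\delta)$, where

- $I$ is a finite nonempty set of *inputs* and $O$ is a set of *outputs*,
- $Q$ is a finite set of *states*, with *initial state* $q_0$,
- $\chi(q)$ is the finite set of timers *running* in $q$, with $\chi(q_0)=\emptyset$,
- $\delta$ assigns to each state $q$ and each *action* $a\in I\cup\{\mathsf{to}[x]\mid x\in\chi(q)\}$ a state $q'$, an output, and an *update* $\rho:\chi(q')\to\chi(q)\cup\mathbb N^{>0}$.

An update is injective, takes at most one numerical value, and does not take the value $x$ if $a=\mathsf{to}[x]$.

If $\rho(y)$ is a number $c$, the transition *starts* $y$ with *value* $c$. If $\rho(y)=x$, timer $x$ continues under the name $y$. Timers outside the range of $\rho$ stop. We call $\mathcal M$ *plain* if it never renames, that is, if always $\rho(y)\in\{y\}\cup\mathbb N^{>0}$.

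Throughout, $n=|Q|$, $k=|I|$, $r\ge1$ bounds all $|\chi(q)|$, and $\Delta$ bounds all values. Up to the names of timers, the MM1Ts of [1] are the MMTs with $r=1$.

**Untimed semantics.** Consider a path from $q_0$. Each timer running at its end has an *origin* $(p,c)$: it was started by the $p$-th transition with value $c$. Different timers have different positions $p$, and a timer with smaller $p$ is *older*.

The *word* of the path has a letter $(i,o)$ for each input $i$ with output $o$. It has a letter $(p,c,o)$ for each timeout with origin $(p,c)$ and output $o$. A word $u$ determines its path. We write $q(u)$ for the last state, $\mathit{Run}(u)$ for the set of origins of the timers running there, and $u_{<j}$ for the first $j-1$ letters.

A *timing* of a word $u$ of length $\ell$ is a sequence of reals $0=t_0<t_1<\dots<t_\ell$ such that, for all $1\le j\le \ell$ and $(p,c)\in\mathit{Run}(u_{<j})$,

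$$
t_j=t_p+c\ \text{ if letter $j$ has origin $(p,c)$},\qquad t_j<t_p+c\ \text{ otherwise.}\tag{1}
$$

A word that has a timing is a *trace*. Prefixes of traces are traces. Every *deadline* $t_p+c$ with $(p,c)\in\mathit{Run}(u)$ exceeds $t_\ell$, so a trace can be extended by any input.

A timer with origin $(p,c)$ is *enabled* after a trace $u$ if $u\,(p,c,o)$ is a trace for some $o$. We write $\mathit{En}(u)$ for the list of origins of the enabled timers, oldest first. The position of an origin in this list is its *rank*.

**Example 1.** Suppose three inputs start timers $x,y,z$ with values $5,3,3$. With input times $0.1,2.2,2.3$, timer $x$ expires first. With input times $0.1,0.2,0.3$, timer $y$ does. Timer $z$ is running but cannot expire before $y$. Hence the enabled list is $(1,5),(2,3)$.

**Timed semantics.** An *experiment* consists of finitely many inputs at increasing positive rational times, and a *horizon* that is not before the last input. An experiment or timing is *race-free* if no two input times differ by an integer. From now on, all experiments are race-free.

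During an experiment, the *pending* events are the remaining inputs and the timeouts of the running timers. The machine repeatedly executes the earliest pending event, as long as it is not due after the horizon. The *outcome* records, for each executed event, its time, its input or the symbol $\mathsf{timeout}$, and its output. Names of timers are not recorded. Two MMTs are *equivalent* if they have the same outcome in every experiment.

**Lemma 1.** *Two pending events are never due at the same time. Every prefix of an outcome arises from a trace and a timing, and the trace can be read off from the prefix. Conversely, let $t$ be a race-free timing of a trace $u$. If an experiment lasts until at least $t_{|u|}$, and up to then supplies exactly the inputs of $u$ at the times $t$, then its outcome begins with $u$ at the times $t$.*

**Proof.** Initially each residue class modulo 1 contains at most one pending event. Executing an event removes it and creates at most one deadline, which lies in the same class. So the property is preserved, and there are no ties. It also follows that a timeout at time $t_j$ has origin $(p,t_j-t_p)$, where $p$ is the last earlier position in the same class. The remaining claims hold because (1) says that no pending timeout precedes the event executed. □

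**Remark.** If races are allowed, the timed words of a machine are given by its *weak timings*, in which $<$ is replaced by $\le$. Suppose the machine is race-avoiding, in the sense that every word with a weak timing is a trace (cf. [8,9]). A weak timing is then a limit of its convex combinations with a timing, and these can be perturbed to become race-free. Conversely, a limit of timings is a weak timing. For such machines, the race-free outcomes therefore determine all timed words.

**Definition 2.** An MMT is

- *feasible* if the set of timers enabled after a trace $u$ depends only on $q(u)$;
- *ranked* if the list of these timers, oldest first, depends only on $q(u)$;
- *ordered* if it is plain and its timers can be numbered $x_1,x_2,\dots$ such that, for $i<j$, every value with which $x_i$ is started is at least every value with which $x_j$ is started.

A plain MMT with one value per timer is ordered. So is a plain MMT with a retransmission timer that backs off through $1,2,4,8$ and a session timer with value $60$.

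**Lemma 2.** *If $(p,c)$ and $(p',c')$ are in $\mathit{En}(u)$ and $p<p'$, then $c>c'$.*

**Proof.** A timing of $u\,(p',c',o)$ satisfies $t_p<t_{p'}$ and $t_{p'}+c'<t_p+c$. □

**Lemma 3.** *Let $r=1$. Every word $u$ of length $\ell$ has the following race-free* fast timing*: $t_j=\lfloor t_{j-1}\rfloor+j/(\ell+1)$ for an input letter, and $t_j=t_p+c$ for a letter $(p,c,o)$. Consequently every running timer is enabled, and the machine is ranked.*

**Proof.** By induction, the fractional part of $t_j$ is at most $j/(\ell+1)$. An input letter thus increases the time and preserves its integer part. Let $(p,c)\in\mathit{Run}(u_{<j})$. As $r=1$, all letters strictly between positions $p$ and $j$ are inputs. Hence $t_{j-1}$ has integer part $\lfloor t_p\rfloor$, and so has $t_j$ if letter $j$ is an input. These times are smaller than $t_p+c$. So the sequence is increasing and satisfies (1). The input times have distinct fractional parts. □

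Our learner works for ranked machines. The next theorem relates them to the other classes. Part (d) is the zone construction of [9], applied to our timings.

**Theorem 1.** *Let $\mathcal M$ be an MMT.*

*(a) If $\mathcal M$ is feasible and ordered, then it is ranked.*

*(b) If $\mathcal M$ is feasible, then it is equivalent to a ranked MMT with at most $n\,r!$ states.*

*(c) If $\mathcal M$ is feasible and plain, with at most $d$ values per timer, then it is equivalent to a ranked MMT with at most $nd^r$ states.*

*(d) $\mathcal M$ is equivalent to a feasible MMT.*

*The constructions preserve $k$, $r$ and $\Delta$.*

**Proof.** (a) If $x_i$ and $x_j$ are enabled and $x_i$ is older, then $x_i$ was started with a strictly larger value by Lemma 2. Hence $i<j$. So the set of enabled timers determines their list.

In the other parts we add information to the state that can be updated along transitions. This changes neither the words nor the sets $\mathit{Run}(u)$, and so preserves traces and outcomes.

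(b) Add the order of age of the running timers.

(c) Add the value with which each running timer was last started, and apply Lemma 2.

(d) Let $V(u)$ be the set of vectors of remaining times $t_p+c-t_{|u|}$, indexed by the running timers, as $t$ ranges over the timings of $u$. By (1), this set determines the enabled timers. Together with the next transition, it also determines the next such set. Integer difference constraints are closed under elimination of variables, so $V(u)$ is defined by integer bounds on coordinates and on their differences. All coordinates lie in $(0,\Delta]$, so only finitely many sets occur. Add $V(u)$ to the state. □

## 3. Learning MMTs

### 3.1. A MAT framework for MMTs

We use a minimally adequate teacher (MAT) [2] for an MMT $\mathcal M$. The learner knows $I$ and $\Delta$. In a *timed membership query (TMQ)* it supplies an experiment and receives the outcome, of which it may read just a prefix. In a *timed equivalence query (TEQ)* it supplies an MMT $\mathcal H$. The teacher either confirms that $\mathcal H$ and $\mathcal M$ are equivalent, or returns an experiment on which their outcomes differ.

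The *length* of a counterexample is the first position at which the outcomes differ, and $m\ge2$ bounds these lengths. Numbers are written in binary and output symbols have unit size. Bounds on running time are understood to be polynomial also in the bit size of the counterexamples received.

As in [1], an adaptor is placed between the learner and the teacher. It answers two kinds of *symbolic queries*, which are variants of those in [9].

- A *wait query* takes any sequence $u$ of letters and tells whether $u$ is a trace. If so, it also returns $\mathit{En}(u)$ and the outputs of the corresponding timeouts.
- An *output query* takes a trace $u$ and an input $i$, and returns the output $o$ for which $u\,(i,o)$ is a trace.

In Sections 3.2 and 3.3 we assume that $\mathcal M$ is ranked. The notions trace, $q$, $\mathit{Run}$ and $\mathit{En}$ refer to $\mathcal M$ unless stated otherwise.

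### 3.2. From origins to ranks and back

To compare two traces, we want to continue both in the same way. Origins cannot be used for this, since they refer to positions in one particular trace.

**Definition 3.** A *probe* $v$ is a sequence of input letters $(i,o)$, *local* letters $(g,c,o)$ with $g$ an earlier position of $v$, and *external* letters $\langle h,o\rangle$. To apply $v$ to a trace $u$, we process its letters from left to right:

- for $(i,o)$ we append $(i,o)$;
- for $(g,c,o)$ we append $(|u|+g,c,o)$;
- for $\langle h,o\rangle$ we append $(p,c,o)$, where $(p,c)$ has rank $h$ in the enabled list of the trace built so far. We require that this origin exists and that $p\le|u|$, and call it the *source* of the letter.

If every step is defined and yields a trace, then $v$ *applies* to $u$, and the result is written $u*v$. If moreover $v$ ends with an external letter, $\mathit{src}(u,v)$ denotes the source of that letter.

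Different external letters have different sources, and all sources lie in $\mathit{Run}(u)$. So an application fails at the $(r+1)$-st external letter, if it gets that far. We can therefore *evaluate* a probe on a trace with at most $r+1$ wait queries, one before each external letter and one at the end. This tells us whether the probe applies, and if so gives its sources and $\mathit{En}(u*v)$.

A *test* is a property of traces $u$ of one of two forms:

- $A(v,\nu)$: probe $v$ applies to $u$, and $|\mathit{En}(u*v)|=\nu$;
- $B(v,v')$, for probes that end with external letters: both apply to $u$, and $\mathit{src}(u,v)=\mathit{src}(u,v')$.

**Lemma 4.** *If $u$ and $u'$ are traces with $q(u)=q(u')$, then every test has the same value on $u$ and $u'$.*

**Proof.** Apply a probe to both traces in parallel. We claim that at each step either both applications fail, or both take the same transition of $\mathcal M$.

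Suppose they have taken the same transitions so far. Then each running timer either continues the same timer of $\chi(q(u))$ in both applications, or was started in both at the same position of the probe with the same value. Since $\mathcal M$ is ranked, the same timers are enabled in both, with the same ranks. Whatever its type, the next letter thus selects the same action in both applications or fails in both. The output of that action is also the same. This proves the claim.

The applications end in the same state, which settles tests $A$. The two sources of an external letter belong to the same timer of $\chi(q(u))$, which settles tests $B$. □

### 3.3. Using symbolic queries to build an MMT learner

The learner maintains a prefix-closed set $S$ of traces, initially $\{\epsilon\}$. It also maintains a binary tree with tests at the inner nodes and the elements of $S$ at the leaves. For a trace $f$, let $[f]\in S$ be the leaf reached by following the values of the tests on $f$. We keep the invariant $[s]=s$ for $s\in S$. By Lemma 4, different elements of $S$ lead to different states, so $|S|\le n$.

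An *extension* is a trace $f=se$ with $s\in S$ and $e$ a letter. When $s$ enters $S$, the learner finds its extensions with $k+1$ symbolic queries. If some test has different values on an extension $f$ and on $[f]$, the learner can *split*. This means that it adds $f$ to $S$ and replaces the leaf by a node with this test and two leaves.

For each $s\in S$, the learner keeps a set $K(s)$ of *known* origins, with $\mathit{En}(s)\subseteq K(s)\subseteq\mathit{Run}(s)$. Each $\kappa\in K(s)$ has a *witness* $w(s,\kappa)$. This is a probe that applies to $s$, has all its sources in $K(s)$, and satisfies $\mathit{src}(s,w(s,\kappa))=\kappa$. When $s$ enters $S$, the set $K(s)$ consists of the elements of $\mathit{En}(s)$, with one-letter witnesses $\langle h,o\rangle$. Witnesses never change.

The learner applies two rules to extensions $f=se$, where $s'=[f]$.

**(R1)** If a witness $w$ of $s'$ does not apply to $f$, split with the test $A(w,|\mathit{En}(s'*w)|)$. If the witnesses $w,w'$ of two different elements of $K(s')$ apply to $f$ and $\mathit{src}(f,w)=\mathit{src}(f,w')$, split with the test $B(w,w')$.

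When (R1) does not apply to $f$, we have an injection

$$\pi_f:K(s')\to\mathit{Run}(f),\qquad \pi_f(\kappa)=\mathit{src}(f,w(s',\kappa)).$$

The matching between the timers of $s'$ and those of $f$ is thus obtained from at most $r$ evaluations, without any search.

**(R2)** Suppose (R1) does not apply to $f$, and some $\pi_f(\kappa)=(p,c)$ has $p\le|s|$ and is not in $K(s)$. Form the probe $w'$ with $s*w'=f*w(s',\kappa)$. To do so, take the letters after $s$, make the timeouts with origin position at most $|s|$ external, and make the other timeouts local. The ranks are known from $\mathit{En}(s)$ and $w(s',\kappa)$. Add each new source of $w'$ to $K(s)$, with the prefix of $w'$ that ends in the corresponding letter as its witness.

Both rules preserve the invariants, and (R2) adds at least $(p,c)$ to $K(s)$. Over a whole run there are fewer than $n$ splits and at most $nr$ applications of (R2). Each application increases the maximal length of a witness by at most one, so witnesses have length at most $nr+1$.

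**Hypotheses.** When neither rule applies, the learner constructs an MMT $\mathcal H$ with states $S$, initial state $\epsilon$, and running timers $K(s)$. Each extension $f=se$ gives a transition from $s$ to $[f]$ with the output of $e$. Its action is $i$ if $e=(i,o)$, and $\mathsf{to}[(p,c)]$ if $e=(p,c,o)$. Its update is

$$
\rho(\kappa)=\begin{cases}c&\text{if }\pi_f(\kappa)=(|f|,c),\\ \pi_f(\kappa)&\text{otherwise.}\end{cases}\tag{2}
$$

In the second case $\pi_f(\kappa)\in K(s)$, because (R2) does not apply. The update meets Definition 1, since $\pi_f$ is injective, at most one origin has position $|f|$, and an origin that times out in $e$ is not in $\mathit{Run}(f)$.

For $\kappa\in K(s)$ outside $\mathit{En}(s)$, the action $\mathsf{to}[\kappa]$ leads to $\epsilon$ with a new output $\bot\notin O$.

The hypothesis need not be feasible, and $\mathcal M$ may have running timers of which $\mathcal H$ knows nothing. Nevertheless, every counterexample yields a new state.

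**Lemma 5.** *Given a counterexample to $\mathcal H$, the learner can perform a split after one TMQ and $O(r+\log m)$ evaluations of probes.*

**Proof.** Run the counterexample on both machines. By Lemma 1, the longest common prefix of the outcomes gives a word $u$, of length $\ell<m$, that is a trace of both. Let $s_0,\dots,s_\ell$ be the states of its path in $\mathcal H$. The path has no output $\bot$, so each of its transitions comes from an extension.

For $\kappa\in K(s_j)$, let $\beta_j(\kappa)$ be the origin of the timer $\kappa$ of $\mathcal H$ after $j$ steps of this path. If the extension $f=s_je$ defines step $j+1$, then by (2)

$$
\beta_{j+1}(\kappa)=\begin{cases}(j+1,c)&\text{if }\pi_f(\kappa)=(|f|,c),\\ \beta_j(\pi_f(\kappa))&\text{otherwise.}\end{cases}\tag{3}
$$

*Step 1: predictions.* Let $w$ be a probe that applies to $s_\ell$ with all its sources in $K(s_\ell)$, and let $\nu=|\mathit{En}(s_\ell*w)|$. Let $z$ be $u$ followed by the letters of $w$, translated as follows. A local letter $(g,c,o)$ becomes $(\ell+g,c,o)$. An external letter with source $\kappa$ becomes the timeout letter with origin $\beta_\ell(\kappa)$ and the same output.

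We assign a rank to each timeout letter of $z$ whose origin position is at most $\ell$. If the letter comes from $w$, it keeps its rank. If it is letter $j$ of $u$, it gets the rank in $\mathit{En}(s_{j-1})$ of the timer of $\mathcal H$ that expires in step $j$.

For $0\le j\le\ell$, form a probe $v_j$ by deleting the first $j$ letters of $z$ and rewriting each remaining letter $(p,c,o)$. If $p>j$, it becomes the local letter $(p-j,c,o)$. If $p\le j$, it becomes external, with the assigned rank. In the latter case the timer is running in $\mathcal H$ after $j$ steps, so $(p,c)=\beta_j(\kappa)$ for a unique $\kappa\in K(s_j)$. We call $\kappa$ the *expected source*. Consider the statement

> $P(j)$: probe $v_j$ applies to $s_j$, each external letter has its expected source, and $|\mathit{En}(s_j*v_j)|=\nu$.

One evaluation decides $P(j)$. Since $v_\ell=w$, statement $P(\ell)$ holds. Statement $P(0)$ says that $z$ is a trace of $\mathcal M$ with $|\mathit{En}(z)|=\nu$.

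*Step 2: some prediction fails.* We try at most $r+2$ probes $w$. These are the witnesses of $s_\ell$, the empty probe, and, if the counterexample has a next input $i$, the letter $(i,o)$ that extends $s_\ell$. Suppose that $P(0)$ holds for all of them. Then:

1. The witnesses show that $\beta_\ell(\kappa)\in\mathit{Run}(u)$ for all $\kappa\in K(s_\ell)$. So after the common prefix, every event pending in $\mathcal H$ is pending in $\mathcal M$.
2. The one-letter witnesses show that $\beta_\ell$ maps $\mathit{En}(s_\ell)$ into $\mathit{En}(u)$, and that these timeouts have the same outputs in both machines. The empty probe shows that this injection is onto $\mathit{En}(u)$.
3. The next input, if any, has the same output in both machines.

If the outcome of $\mathcal M$ has a further event, this is the next input or a timeout from $\mathit{En}(u)$. By items 2 and 3 it is pending in $\mathcal H$ with the same output, and by item 1 it is the earliest event there. If the outcome of $\mathcal M$ has no further event, then by item 1 neither has that of $\mathcal H$. Both cases contradict the choice of $u$.

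So we find a probe $w$ for which $P(0)$ fails. Binary search then finds $j<\ell$ such that $P(j)$ fails and $P(j+1)$ holds.

*Step 3: the split.* Let $f=s_je$ define step $j+1$, so that $[f]=s_{j+1}$. By $P(j+1)$, the following tests hold on $s_{j+1}$:

- the test $A(v_{j+1},\nu)$;
- the test $B(v',w(s_{j+1},\kappa))$, for each prefix $v'$ of $v_{j+1}$ that ends in an external letter, where $\kappa$ is the expected source of that letter.

We claim that one of them fails on $f$. Suppose not. Then $v_{j+1}$ applies to $f$, and in this application a letter with expected source $\kappa$ has source $\pi_f(\kappa)$. We show, letter by letter, that $v_j$ applies to $s_j$ with the expected sources and yields $f*v_{j+1}$.

The first letter of $v_j$ appends $e$. This is clear for an input. For a timeout it follows from the choice of the rank, and the source is then the expected one. Now consider a later letter, and assume that both applications have built the same trace so far. Input letters, and letters that are local in $v_{j+1}$, append the same letter in both. For a letter that is external in $v_{j+1}$, with expected source $\kappa$, equation (3) leaves two cases.

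- If $\pi_f(\kappa)=(|f|,c)$, then the corresponding letter of $v_j$ is the local letter $(1,c,o)$. It appends $(|f|,c,o)$, as required.
- Otherwise the corresponding letter of $v_j$ is external, with the same rank and with expected source $\pi_f(\kappa)$. The same rank after the same trace selects the same origin $\pi_f(\kappa)$, whose position is at most $|s_j|$. So the step is defined and has the expected source.

Hence $s_j*v_j=f*v_{j+1}$, and this trace has $\nu$ enabled timers. Thus $P(j)$ holds, a contradiction.

Since $\pi_f$ is known, one evaluation of $v_{j+1}$ on $f$ identifies a failing test. The learner splits with it. □

The complete learner is shown in Algorithm 1. It stores the results of all evaluations.

**Algorithm 1** Learning a ranked MMT.

```
1: S ← {ε}; find the extensions of ε
2: loop
3:     apply (R1) and (R2) until neither applies
4:     construct H and ask TEQ(H)
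5:     if the answer is yes then return H
6:     split, using the counterexample            ▷ Lemma 5
```

**Theorem 2.** *Let $\mathcal M$ be ranked. Algorithm 1 returns an equivalent MMT with at most $n$ states and at most $r$ timers per state. It asks at most $n$ TEQs, fewer than $n$ direct TMQs, and $O(r^2(k+r)n^2+rn\log m)$ symbolic queries of length $O(m+rn)$. It runs in polynomial time.*

**Proof.** Each failed TEQ enlarges $S$, and $|S|\le n$. So one of the first $n$ TEQs succeeds.

There are at most $n(k+r)$ extensions. Over the whole run, each is evaluated on the probes of fewer than $n$ tests and on at most $nr$ witnesses. Together with Lemma 5, this gives $O(r(k+r)n^2+n\log m)$ evaluations, each costing at most $r+1$ wait queries. Finding the extensions takes at most $n(k+1)$ further symbolic queries.

Extensions have length at most $n$, because $S$ is prefix-closed. Probes have length at most $m+nr$. The remaining work consists of polynomially many comparisons of stored results, and simulations of $\mathcal H$ for at most $m$ events. □

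### 3.4. Implementing symbolic queries

To execute a given word, the adaptor must also respect the deadlines of timers that do not expire in that word. It does not know these timers in advance. In the manner of [9], it solves the constraints it knows, and adds a constraint whenever an unexpected timeout occurs.

**Lemma 6.** *For any MMT, a symbolic query on a sequence $u$ of length $\ell$ can be answered in polynomial time with at most $(r+1)(\ell+1)$ TMQs. If $r=1$ is known, two TMQs suffice.*

**Proof.** We first treat wait queries. We may assume that the timeout letters of $u$ refer to earlier positions, and to pairwise different ones, since otherwise $u$ is not a trace. The references then partition the positions into chains, each beginning with an input.

*Constraints.* A *fact* is a triple $(j,p,c)$, with $2\le j\le\ell+1$, such that $u_{<j}$ is a trace and $(p,c)\in\mathit{Run}(u_{<j})$. There are at most $r\ell$ facts. The adaptor collects facts in a set $F$, initially empty.

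Let $y$ be either $u$, or $u$ followed by a timeout letter with unspecified output whose origin position is not yet used. Put $L=|y|$. The system $Z(y)$ consists of

- $0=t_0<t_1<\dots<t_L$,
- $t_j=t_p+c$, whenever letter $j$ of $y$ has origin $(p,c)$,
- $t_j<t_p+c$, whenever $(j,p,c)\in F$, $j\le L$, and letter $j$ does not have origin $(p,c)$.

Every timing of $y$ solves $Z(y)$.

If $Z(y)$ is solvable, we find a race-free solution in polynomial time as follows. Replace each strict bound $<b$ on a difference by $\le b-1/(L+1)$. A simple cycle in the constraint graph has at most $L+1$ edges, and if it contains a strict edge, its original weight is at least 1. So the system remains solvable, and the Bellman–Ford algorithm gives a solution in multiples of $1/(L+1)$. For each input position $j$, add $j/(L+1)^2$ to all times in the chain of $j$. This preserves the equations and the original inequalities, and makes the solution race-free.

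*Attempts.* An *attempt* at $y$ is a TMQ that supplies the inputs of $y$ at the times of such a solution $t$, with horizon $t_L$. The attempt is *interrupted* if, for some $j\le L$, the outcome agrees with $y$ and $t$ on the first $j-1$ events and has a $j$-th event before $t_j$.

That event must be a timeout, say with origin $(p,c)$. Then $(j,p,c)$ is a fact. It is not in $F$, because $t_p+c<t_j$ and $t$ solves $Z(y)$. The adaptor adds it to $F$. Hence at most $r\ell$ attempts are interrupted.

If an attempt is not interrupted, its outcome follows every prefix of $y$ that is a trace, at the times $t$. Indeed, once the first $j-1$ letters of such a prefix have been executed, the event of letter $j$ is pending at time $t_j$. No event occurs earlier, and by Lemma 1 there are no ties.

*Deciding whether $u$ is a trace.* Make attempts at $u$ until $Z(u)$ is unsolvable or an attempt is not interrupted. In the first case, $u$ is not a trace. In the second, it is a trace if and only if the outcome follows $u$.

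*Finding $\mathit{En}(u)$.* Let $u$ be a trace. Consider each position $p\le\ell$ to which no letter of $u$ refers. As long as no timeout with origin position $p$ has been observed directly after $u$, do the following.

Compute the largest $c\in\{1,\dots,\Delta\}$ for which $Z(u\,(p,c,\cdot))$ is solvable. This takes polynomial time, since the real numbers $c$ with this property form an open interval whose endpoints are given by shortest paths. If there is no such $c$, then no enabled timer has origin position $p$, and we go to the next position. Otherwise make an attempt at $u\,(p,c,\cdot)$. If it is interrupted, repeat.

If it is not interrupted, the outcome follows $u$, and there are two cases.

- A further event occurs at time $t_p+c$. Since $p$ is the last position of its chain in $u$, this event is a timeout with origin $(p,c)$. We have found an enabled timer and its output.
- No further event occurs. Suppose that $(p,c')$ were enabled. Then $Z(u\,(p,c',\cdot))$ would be solvable, so $c'\le c$. A timeout would thus be pending within the horizon, a contradiction. So no enabled timer has origin position $p$, and we go to the next position.

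At most $\ell+1$ attempts are not interrupted, so a wait query costs at most $r\ell+\ell+1$ TMQs.

*One timer.* If $r=1$, compute the times given by the formulas of Lemma 3. If they are not increasing, $u$ is not a trace. Otherwise supply the inputs at these times, with horizon $t_\ell+\Delta$. By Lemmas 1 and 3, $u$ is a trace if and only if the outcome begins with $u$. The next event, if any, is the only enabled timeout. So one TMQ suffices.

*Output queries.* A wait query on a trace $u$ also provides a race-free timing. Let $D$ be a common denominator of its times. One further TMQ supplies the inputs of $u$, followed by $i$ at time $t_\ell+1/(2D)$. This experiment is race-free, and the new input precedes all deadlines. □

Combining Theorem 2 with Lemma 6 gives our main result.

**Theorem 3.** *Assume the learner knows $\Delta$, and the teacher's machine is equivalent to a ranked MMT with $n$ states, $k$ inputs, at most $r$ timers per state and values at most $\Delta$. In the framework of Section 3.1, a deterministic learner finds an equivalent MMT with at most $n$ states in time polynomial in $n$, $k$, $r$, $m$ and $\log\Delta$. It asks at most $n$ TEQs and*

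$$O\big(r^2(m+rn)\,(r(k+r)n^2+n\log m)\big)$$

*TMQs. If $r=1$ is known, it asks $O(kn^2+n\log m)$ TMQs.*

**Proof.** Equivalent machines admit the same answers from the teacher, so we may assume that the teacher's machine is the ranked one. By Lemma 6, each symbolic query of Theorem 2 costs $O(r(m+rn))$ TMQs, and at most two if $r=1$ is known. □

**Query complexity.** For constant $r$, the bound is $O((m+n)(kn^2+n\log m))$. If, as in [1], we let $m$ bound the length of the queries as well, this is the bound that [1] obtains for one timer. For unbounded $r$, Theorems 1 and 3 give the following.

**Corollary 1.** *The bounds of Theorem 3 hold for every feasible ordered MMT with $n$ states. They hold with $nd^r$ in place of $n$ for feasible plain MMTs with at most $d$ values per timer, and with $n\,r!$ in place of $n$ for all feasible MMTs. The learner terminates with an equivalent machine for every MMT.*

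The algorithm is the same in all these cases, and it does not need to know $n$, $r$ or the order of the timers.

In [1], equivalence refers to all timed words, and counterexamples may contain races. For one timer this makes no difference.

**Corollary 2.** *In the framework of [1], with a known bound $\Delta$ and rational delays in counterexamples, every MM1T can be learned in polynomial time with $O(kn^2+n\log m)$ timed membership queries and at most $n$ timed equivalence queries. All hypotheses are MM1Ts with at most $n$ states.*

**Proof.** By Lemma 3, the target is ranked and $K(s)$ consists of the elements of $\mathit{En}(s)$. So hypotheses have at most one timer per state and no output $\bot$, and are therefore MM1Ts. Their values are values of the target. By Lemma 7 in Appendix A, two TMQs suffice to turn any counterexample into a race-free one of no greater length. So every failed query again leads to a split, and the bounds of Theorem 3 apply. □

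## 4. From circuits to MMTs

By Corollary 1, feasible plain MMTs with one value per timer are learnable in polynomial time. We now show that this does not extend to two values.

A *polynomial-time learner* may be randomized, and must return an equivalent MMT with probability at least $2/3$. At every moment, the time it has used must be polynomial in the size of the target, in $\log\Delta$, and in the length and bit size of the largest counterexample so far.

We use the following result [16,17]. If one-way functions exist, there is a polynomial-time computable function $F(a,x)\in\{0,1\}$, defined for $a,x\in\{0,1\}^\lambda$, with the following property. No probabilistic polynomial-time oracle algorithm distinguishes $F(a,\cdot)$, for uniform $a$, from a uniformly random function with advantage that is non-negligible in $\lambda$.

**Theorem 4.** *If one-way functions exist, there is no polynomial-time learner for feasible plain MMTs with at most two values per timer, even if hypotheses may be arbitrary MMTs.*

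**Proof.** Take a circuit for $F$ that can be constructed in time polynomial in $\lambda$. Each wire joins two gates, and each gate has at most two incoming and two outgoing wires. List the gates in topological order, with the output gate last. Fix a key $a$, and a nonzero string $D_\omega\in\{0,1\}^\lambda$ for each wire $\omega$.

*The machine.* The MMT $\mathcal M_{a,D}$ has $I=O=\{0,1\}$. For each wire $\omega$ and each $j\le\lambda$, it has a pair of timers $y_{\omega,j,0},y_{\omega,j,1}$. It follows a script built from two operations.

- To *write* a bit to $\omega$, let $L=0^\lambda$ if the bit is 0, and $L=D_\omega$ otherwise. For $j=1,\dots,\lambda$, await two inputs. The first starts $y_{\omega,j,L_j}$ and the second starts the other timer of the pair.
- To *read* $\omega$, await for $j=1,\dots,\lambda$ the two timeouts of pair $j$, in either order. Let $L'_j=b$ if $y_{\omega,j,b}$ expires first. The bit read is 1 if $L'=D_\omega$, and 0 otherwise. If $L'\notin\{0^\lambda,D_\omega\}$, raise a flag and continue.

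The script visits the gates in order. A gate for a bit of $x$ awaits an input and takes it as its value. A gate for a bit of $a$ takes that bit. Any other gate reads its incoming wires and computes its value. Each gate then writes its value to its outgoing wires.

One final input produces the *verdict*, which is 0 if the flag was raised and the value of the output gate otherwise. All other outputs are 0. The final input, and every action that is not awaited, leads to a sink state without timers. If the script has $R$ starts in total, its $j$-th start uses the value $2^{R-j}$. We put $\Delta=2^R$.

A state consists of a position in the script and a constant number of bits. These record the flag, the values at the current gate, whether $L'$ so far agrees with $0^\lambda$ and with $D_\omega$, and which timer of the current pair has expired. This information determines the running timers. So $\mathcal M_{a,D}$ is a plain MMT of polynomial size. Each timer is started either first or second in its pair, and thus has at most two values.

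*Feasibility.* We show that every running timer is enabled. Take a word that does not end in the sink. Formally append the timeouts of all running timers, beginning with any chosen one. No timer is stopped prematurely outside the sink. It therefore suffices to find increasing times for this sequence such that each timeout follows its start by exactly its value. Inputs that start no timer can be inserted afterwards.

Number the timers in the order of their starts, so that their values satisfy $c_j=2c_{j+1}$. We show by downward induction that the events of timers $j,j+1,\dots$ can be placed correctly within an interval of length less than $2c_j$. This is clear for the last timer. Suppose the events of timers $j+1,j+2,\dots$ span less than $2c_{j+1}=c_j$. Insert the timeout of timer $j$ at its place in the order, keeping the span below $c_j$. Put its start $c_j$ earlier. This start precedes all the other events, as required, and the span is now less than $2c_j$. Finally, shift all times to make them positive.

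Hence $\mathcal M_{a,D}$ is feasible. The argument also shows that the script can be executed on any $x$ in such a way that the older timer of each pair expires first. The solver in the proof of Lemma 6 finds such an experiment $E_x$ in polynomial time. It does not depend on $a$ or $D$, and its verdict is $F(a,x)$.

*Simulating experiments.* The value used by a start depends only on the position in the script. Whether a timeout is awaited depends only on that position and on the origin of the timeout. So, apart from the verdict, the outcome of any experiment is independent of $a$ and $D$, and can be computed in polynomial time.

Suppose an experiment reaches the verdict, having supplied $x$. Let $z_\omega\in\{0,1\}^\lambda$ mark the pairs of $\omega$ in which the younger timer expired first. These strings can be read off from the outcome. Reading $\omega$ gives $L'=L\oplus z_\omega$, where $L\in\{0^\lambda,D_\omega\}$ is the string written. If all $z_\omega$ are zero, the verdict is $F(a,x)$. If some $z_\omega$ is outside $\{0^\lambda,D_\omega\}$, the flag is raised and the verdict is 0.

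Given an oracle $G$, we *simulate* an experiment by using the verdict $G(x)$ if all $z_\omega$ are zero, and 0 otherwise. For $G=F(a,\cdot)$ this is correct unless $z_\omega=D_\omega$ for some $\omega$.

*The distinguisher.* Suppose a polynomial-time learner exists. Let the polynomial $T(\lambda)$ bound its time on these targets as long as all counterexamples have the form $E_x$. Run it for $T(\lambda)$ steps, answering TMQs by simulation.

Whenever the learner submits or returns a hypothesis, draw $\lambda$ uniform strings $x$. For each of them, compare the outcome of the hypothesis on $E_x$ with the simulated outcome, stopping at the first difference. If all outcomes agree, the hypothesis *passes* and we accept. Otherwise, if this was a TEQ, return an experiment $E_x$ on which they differ. We reject if the learner stops or runs out of time before any hypothesis passes.

Let $G=F(a,\cdot)$. The simulation does not use $D$, so we may choose the strings $D_\omega$ uniformly after the run. Only polynomially many strings $z_\omega$ occur. Hence, except with negligible probability, none of them equals the corresponding $D_\omega$. In that case the run coincides, until we accept, with a run against a correct teacher for $\mathcal M_{a,D}$ who first looks for a counterexample by the same sampling. An equivalent hypothesis then passes. So we accept with probability at least $2/3-o(1)$.

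Now let $G$ be a random function. Except with negligible probability, the $\lambda$ strings drawn for a hypothesis are distinct and have not been submitted to $G$ before. Their values under $G$ are then independent uniform bits, and the hypothesis passes with probability at most $2^{-\lambda}$. There are at most $T(\lambda)$ hypotheses, so we accept with negligible probability. This contradicts the property of $F$. □

## 5. Conclusion & future work

Polynomial-time learning extends from one timer to feasible machines with any number of ordered timers, and a single timer can be learned within the query bound known for untimed Mealy machines. For feasible plain machines, and assuming one-way functions, the number of values per timer gives a sharp boundary: one value allows polynomial time, and two do not.

As in [9], our bounds count the states of a feasible machine, which may be much larger than the smallest description of the system. Our hypotheses may rename timers. Renaming can be removed by storing the current assignment of names in the state, at the cost of a factor $r!$ in size. We do not know whether polynomial time is possible with plain hypotheses, or, for several timers, with counterexamples that contain races.

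We have not implemented the algorithm. A comparison on the benchmarks of [1,9] would show whether the better bounds also save experiments in practice.

## Appendix A. Counterexamples with races for MM1Ts

We write timed words with absolute times, as sequences $(t_1,a_1,o_1)\cdots(t_m,a_m,o_m)$ with $a_j\in I\cup\{\mathsf{timeout}\}$. In an MM1T, the actions $a_j$ determine at most one path. The sequence is a timed word in the sense of [1] if and only if this path exists, has the outputs $o_j$, and has $t$ as a weak timing.

**Lemma 7.** *Let $\mathcal M$ and $\mathcal H$ be MM1Ts with values at most $\Delta$. Let $y$ be a timed word of exactly one of them, of length $m$ and with rational times. From $\mathcal H$ and $y$, a race-free counterexample of length at most $m$ can be found in polynomial time with at most two TMQs to $\mathcal M$.*

**Proof.** The learner checks whether $y$ is a timed word of $\mathcal H$, and distinguishes two cases.

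1. Suppose $y$ is a timed word of $\mathcal H$, with times $t$. Let $D$ be a common denominator of these times, and let $t^*$ be the fast timing of the path in $\mathcal H$. Put $t'=(1-\varepsilon)t+\varepsilon t^*$, with a rational $\varepsilon\in(0,1)$ so small that every time moves by less than $1/(2D)$. Then $t'$ is a timing of the path in $\mathcal H$.

   It is also race-free. A nonintegral difference of input times moves by less than $1/D$ and stays nonintegral. An integral difference moves by less than 1, and by a nonzero amount because $t^*$ is race-free.

   Supply the inputs at the times $t'$, with horizon $t'_m$. If $\mathcal M$ produced the same first $m$ events as $\mathcal H$, it would have a path with the actions and outputs of $y$ and with timing $t'$. The constraints of this path have integer bounds. A weak constraint violated by $t$ is violated by at least $1/D$, and hence also by $t'$. So $t$ would be a weak timing in $\mathcal M$, and $y$ would be a timed word of $\mathcal M$, a contradiction.

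2. Suppose $y$ is a timed word of $\mathcal M$. Let $\ell<m$ be the length of its longest prefix that is a timed word of $\mathcal H$, and let $u$ be the corresponding word of $\mathcal H$. The first experiment uses the fast timing of $u$ and then waits for $\Delta$. If $a_{\ell+1}$ is an input, a second experiment uses the fast timing of the extension of $u$ by this input.

   Suppose neither experiment shows a difference within the first $\ell+1$ positions. Then $u$ is a trace of both machines. By Lemma 3, the first experiment shows that they have the same set $\mathit{Run}(u)$, and the same output for the timeout if there is one. The second shows that they have the same output for $a_{\ell+1}$, if this is an input. These data determine whether event $\ell+1$ of $y$ can follow the first $\ell$ events. It can in $\mathcal M$, so it can in $\mathcal H$, contrary to the choice of $\ell$. □
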